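# Deep Boosting versus Structural Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the number of examples needed to boost decision trees depends on the penalty placed on their size. Suppose that the classes are separated with margin one by an ensemble in which the weighted sum of the square roots of the tree sizes is at most $\sqrt M$. For every non-decreasing penalty, we show that $\kappa^2M$ examples are sufficient and, in the worst case, necessary, up to arbitrarily small powers of the sample size. Here $\kappa$ is an explicit measure of the distance between the penalty and the square root. The square-root penalty of deep boosting is therefore essentially the only optimal one. In particular, $L_1$-regularized boosting with the best limit on the tree size needs $M^{3/2}$ examples when the target trees have logarithmic depth, and $M^2$ in general, whereas deep boosting needs $M$. These lower bounds concern the misclassification error, and they also hold for AdaBoost.MR with any tree size and any stopping time.

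## 1 Introduction

Boosting decision trees requires a choice of their size. Larger trees reach larger margins, but margin bounds deteriorate with the complexity of the base family [Schapire et al., 1998, Koltchinskii and Panchenko, 2002], and this tension is visible in experiments [Reyzin and Schapire, 2006]. The usual remedy is structural risk minimization (SRM) [Vapnik, 1998]: run the algorithm under each limit on the size and keep the best result.

Deep boosting [Cortes et al., 2014] instead admits trees of all sizes in one ensemble and charges each according to the Rademacher complexity of its family, which is about $\sqrt{n/m}$ for $n$ nodes and $m$ examples. Kuznetsov, Mohri, and Syed [2014] developed the multi-class version. They regard their tuned baselines as an implementation of SRM and report small gains over them.

The theoretical case for deep boosting, however, is a comparison of upper bounds. It does not show that the algorithms differ. An ensemble can be rewritten with trees of other sizes, and an algorithm can do better than its bound. Indeed, Wyner et al. [2017] argue that AdaBoost benefits from very large trees. We therefore ask: *how many examples does the square-root penalty save over the best tuned SRM, and would another penalty do as well?*

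The sharp results available for boosting concern a single base family. They include lower bounds for voting classifiers [Grønlund et al., 2019], the optimal rate of weak-to-strong learning [Larsen and Ritzert, 2022], its refinement for a given family [Alon et al., 2021, da Cunha et al., 2026], and the exact worst-case rate of AdaBoost [Høgsgaard, 2026]. The closest to ours is the result of Høgsgaard et al. [2023], who show that AdaBoost loses a logarithmic factor with a specially built family and an adversarial weak learner. Our question requires one distribution on which all tree sizes fail together, with ordinary trees and a weak learner that returns a best tree. The loss we find is polynomial. To our knowledge, no separation between deep boosting and SRM was known.

In Section 2, we associate a number $\kappa$ to each penalty and prove a learning guarantee in terms of it. In Section 3, we prove our main result, a matching lower bound that holds for all penalties simultaneously. In Section 4, we derive the exact exponent of the gap between deep boosting and SRM as a function of the depth of the target trees.

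## 2 Learning guarantee for an arbitrary size penalty

Let $\mathcal X=\mathbb R^d$ and $\mathcal Y=\{1,\dots,c\}$ with $c\ge2$. A *tree* $h$ has a question $x_j\le a$ at each internal node and a probability vector over $\mathcal Y$ at each leaf. We write $h(x,y)$ for the probability of $y$ at the leaf of $x$. The size $|h|\ge1$ is the number of internal nodes, a constant being a stump with equal leaves.

An *ensemble* is a finite formal sum $f=\sum_t\alpha_th_t$ with $\alpha_t>0$. Its margin is $\rho_f(x,y)=f(x,y)-\max_{y'\ne y}f(x,y')$. Given a distribution $\mathcal D$ and an i.i.d. sample $S=((x_i,y_i))_{i\le m}$ with $m\ge 2$, let $R(f)=\Pr_{\mathcal D}[\rho_f\le0]$, and let $\widehat R_{S,\tau}(f)$ be the fraction of $S$ on which $\rho_f\le\tau$.

A *penalty* is a non-decreasing function $\Lambda:\{1,2,\dots\}\to(0,\infty]$ with $\Lambda(1)<\infty$. We write
$$\|f\|_1=\sum_t\alpha_t,\qquad \|f\|_*=\sum_t\alpha_t\sqrt{|h_t|},\qquad \|f\|_\Lambda=\sum_t\alpha_t\Lambda(|h_t|).$$
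Let $\ell(u)$ be either $e^{1-u}$ or $\log_2(1+e^{1-u})$. In both cases, $\ell(1)=1$ and $e^{-u}\le\ell(u)\le4e^{-u}$ for $u\ge0$. We study the objective $F_{\rm sum}$ of Kuznetsov et al. [2014]:
$$F_\Lambda(f)=\widehat L(f)+\|f\|_\Lambda,\qquad \widehat L(f)=\frac1m\sum_{i=1}^m\sum_{y\ne y_i}\ell\big(f(x_i,y_i)-f(x_i,y)\big).\tag{1}$$

A *solution* for $\Lambda$ is a minimizer of $F_\Lambda$ none of whose trees agrees on $x_1,\dots,x_m$ with a smaller tree. This tie-breaking rule is automatic if $\Lambda$ is strictly increasing. Since leaves without sample points can be pruned, the trees of a solution have size at most $m$. Solutions exist: every tree is a mixture of trees with the same questions and deterministic leaves, so (1) reduces to a coercive problem in finitely many weights.

The *flat* penalty with limit $N$ equals a constant $\beta>0$ for $n\le N$ and is infinite beyond. By a *flat output with limit $N$* we mean any of the following ensembles, which are the candidates among which SRM chooses.

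- A solution for a flat penalty with limit $N$. This is $L_1$-regularized boosting.
- The output of AdaBoost.MR [Schapire and Singer, 1999] over trees of size at most $N$, after any number of rounds. Each round selects a tree of largest edge, with ties broken towards smaller size (see Appendix D).
- For $N=2^D-1$, either of these with the base family restricted to trees of depth at most $D$.

Let $\mathcal P(M,K)$ be the set of distributions for which some ensemble $f$ of trees of depth at most $K$ has $\rho_f\ge1$ almost surely and $\|f\|_*^2\le M$. For integers $1\le K\le M$, define
$$\Lambda_K(s)=\min_{n\ge\min(s,K)}\Lambda(n)\max\Big(1,\frac sn\Big),\qquad \mu=\min_{n\le m}\frac{\Lambda(n)}{\sqrt n},\qquad \kappa=\frac1\mu\,\max_{s\le M}\frac{\Lambda_K(s)}{\sqrt s}.\tag{2}$$
The quantity $\Lambda_K(s)$ is the price of a tree of size $s$ when it may be cut into pieces of size $n\ge K$. It is non-decreasing in $s$. The quantity $\mu$ is the lowest price at which capacity can be bought. The ratio $\kappa$ is at least one and does not change when $\Lambda$ is multiplied by a constant.

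**Theorem 1.** *There is a universal constant $C$ such that the following holds. Assume $\kappa<\infty$ and let $\lambda=1/(3\kappa\mu m\sqrt M)$. For any $\mathcal D\in\mathcal P(M/4,K/2)$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every solution $f$ for the penalty $\lambda\Lambda$ satisfies*
$$R(f)\le Cc\log(cm)\sqrt{\frac{\kappa^2M\log(dm)}m}+\sqrt{\frac{\log(1/\delta)}{2m}}.$$
*For $K=M$, this holds for all $\mathcal D\in\mathcal P(M/4,\infty)$.*

The proof is given in Appendix A. For $\Lambda(n)=\sqrt n$ we have $\kappa=1$, and the theorem is a form of the known guarantee for deep boosting. The complexity term used by Kuznetsov et al. [2014] is proportional to $\sqrt{4n+2}$ and has $\kappa^2\le3/2$. No algorithm can learn with $o(M)$ examples when $K\ge\lceil\log_2M\rceil$, since $\mathcal P(M,K)$ then contains every labeling of $M$ points on a line. It remains to decide whether the factor $\kappa^2$ is real.

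## 3 Lower bounds

In this section, we show that the factor $\kappa^2$ is necessary for every penalty.

### 3.1 Main result

For $\nu\in(0,1)$, let $M^+=m^\nu M$ and $K^+=m^\nu(K-1)+2\log_2m$.

**Theorem 2.** *For any $c\ge2$ and $\nu\in(0,1)$, there are $\epsilon_0>0$ and $m_0$ such that the following holds for all $m\ge m_0$ and all integers $1\le K\le M\le m$. There is a distribution $\mathcal D\in\mathcal P(M^+,K^+)$ in dimension $d\le m^5$ such that, with probability at least $1-1/m$, for every penalty with $\kappa^2M\ge m$, every solution $f$ satisfies $R(f)\ge\epsilon_0$.*

Neither the distribution nor the event depends on the penalty. The shape and the strength of the penalty may therefore be selected using the sample, or even using $\mathcal D$. For $K=M$, we have $\Lambda_K=\Lambda$ on $[1,M]$, so any penalty that reaches an error below $\epsilon_0$ must satisfy
$$\mu\sqrt n\ \le\ \Lambda(n)\ <\ \sqrt{m/M}\cdot\mu\sqrt n\qquad\text{for all }n\le M.$$
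Learning from nearly $M$ examples thus forces the penalty to be nearly proportional to $\sqrt n$.

### 3.2 Construction

Let $\Gamma=\lceil m^{\nu/4}\rceil$ and $r=\lceil4/\nu\rceil$, so that $\Gamma^r\ge m$. Fix $q=q(\nu)\ge r$ such that $\Pr[\mathrm{Bin}(q,\frac12)\le(q-r)/2]\ge0.45$. Let $\epsilon>0$ be a small constant, and let $\Sigma\subseteq\{1,\dots,M\}$ be a nonempty set of at most $J$ *scales*. For $s\in\Sigma$, set
$$k_s=\min(s,K),\qquad L_s=\lceil s/k_s\rceil,\qquad w_s=1+(k_s-1)\Gamma,\qquad p_s=\frac1\Gamma\sqrt{\frac sM}.$$
Note that $s\le L_sw_s\le2s\Gamma$.

Scale $s$ has $L_s$ consecutively numbered *cells*. Each of these cells has $m^2$ *blocks*, and each block consists of $q$ *rows* of $w_s$ binary features. There are also one feature holding a cell number and $m^4+1$ *noise features*. Thus $d\le m^5$ for large $m$. An example is drawn as follows.

1. The label is $2$ with probability $\epsilon$ and $1$ otherwise. A hidden word $z\in\{0,1\}^q$ is drawn uniformly among the words of even parity if $y=1$, and of odd parity if $y=2$.
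2. A uniform scale $s\in\Sigma$ and a uniform cell of that scale are selected. Each block of this cell is *active* with probability $p_s$ and receives a uniform *filler* word in $\{0,1\}^q$. In each of its rows, one uniformly chosen feature is *marked*. The noise features are uniform on $[0,1]$. These choices are made independently, and independently of $(y,z)$. We denote them by $\omega$.
3. The input $x(\omega,z)$ holds the number of the selected cell and the noise features. The marked features of a block spell $z$ if the block is active, and its filler otherwise. All other binary features are zero.

Call this distribution $\mathcal D_0$. The distribution $\mathcal D$ is obtained by discarding an event of negligible probability on which a target ensemble has margin less than one (Appendix B).

### 3.3 Failure at one scale

**Proposition 3.** *For any $c\ge2$ and $J\ge1$, there is $\epsilon>0$ such that the following holds for all $\nu\in(0,1)$, all $m\ge m_0(c,J,\nu)$, all $1\le K\le M\le m$ and all $\Sigma$ as above. We have $\mathcal D\in\mathcal P(M^+,K^+)$. With probability at least $1-1/m$, for every penalty such that*
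$$\Lambda_K(s)\ge\mu\sqrt{\frac{sm}{M\Gamma}}\quad\text{for some }s\in\Sigma,\tag{3}$$
*every solution satisfies $R(f)\ge\epsilon/(3J)$. On the same event, so does every flat output with limit $N$, provided that the flat penalty with limit $N$ satisfies (3).*

The proof occupies Appendices B to F and has three steps.

1. Trees of any size can memorize the rare class from the noise features. Comparing with this option bounds the cost of every solution in terms of its training margins.
2. Because the class is rare, the cost is low enough for uniform convergence to apply. The solution therefore votes for the common class, with a definite margin, on most fresh examples of that class.
3. Under (3), the solution cannot afford much weight on trees that can read the parity of $z$. As a function of $z$, its score is close to a polynomial of low degree. It must then also vote for the common class on many examples of the rare class.

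Several ingredients have precedents. Grønlund et al. [2019] fit sparse labelings by votes of random hypotheses. Sagawa et al. [2020] show that minimum-norm linear models can memorize a minority group through noise features. The fact about parity that we use is due to Aspnes et al. [1994], and hiding each bit at a variable position is in the spirit of Krause and Pudlák [1997].

*Proof of Theorem 2.* Take $\Sigma=\{\min(\Gamma^j,M):0\le j\le r\}$ and $J=r+1$. If $\kappa^2M\ge m$, then $\Lambda_K(s')\ge\mu\sqrt{s'm/M}$ for some $s'\le M$. Choose $s\in\Sigma$ with $s'\le s\le\Gamma s'$. Since $\Lambda_K$ is non-decreasing, (3) holds. □

## 4 Comparison with structural risk minimization

Let $1\le K\le M\le m$. Consider the penalty equal to $n^\theta$ for $n\le N$ and infinite beyond, where $\theta\in[0,1]$. If $N<K$, then $\kappa=\infty$. A limit $N>m$ gives the same $\kappa$ as $N=m$. For $K\le N\le m$, we have $\Lambda_K(s)=s\min(s,N)^{\theta-1}$, and hence
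$$\kappa^2=\begin{cases}\max(N^{1-2\theta},\,M/N)&\text{if }\theta\le1/2,\\ M\min(M,N)^{2\theta-2}&\text{if }\theta\ge1/2.\end{cases}\tag{4}$$
Minimizing over $N$ gives Table 1. By Theorems 1 and 2, none of its exponents can be improved.

Table 1: The sample size $\kappa^2M$ for the best limit $N$, up to constants.

| Penalty | Target of logarithmic depth | Target of any depth |
|---|---|---|
| flat (SRM) | $M^{3/2}$ | $M^2$ |
| $n^\theta$, $0<\theta<1/2$ | $M^{2-1/(2-2\theta)}$ | $M^{2-2\theta}$ |
| $\sqrt n$ (deep boosting) | $M$ | $M$ |
| $n^\theta$, $1/2<\theta\le1$ | $M^{2\theta}$ | $M^{2\theta}$ |

Against SRM, two scales suffice, and the error no longer depends on $\nu$.

**Theorem 4.** *Let $1\le K\le M\le m$ and $m_{\rm flat}=M\max(\sqrt M,K)$.*

*(a) The flat penalty with limit $\max(\lceil\sqrt M\rceil,K)$ satisfies Theorem 1 with $\kappa^2M\le2m_{\rm flat}$.*

*(b) There is $\epsilon_1>0$ depending only on $c$ such that, for any $\nu\in(0,1)$ and $m_0(c,\nu)\le m\le m_{\rm flat}$, some $\mathcal D\in\mathcal P(M^+,K^+)$ in dimension $d\le m^5$ has the following property. With probability at least $1-1/m$, every flat output, with every limit, satisfies $R(f)\ge\epsilon_1$.*

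*Proof.* Part (a) is (4) with $\theta=0$. For (b), apply Proposition 3 with $\Sigma=\{1,M\}$. We check (3) for each limit $N$, taking $\beta=1$ and using $m/M\le\max(\sqrt M,K)$.

- If $N<K$, then $\Lambda_K(M)=\infty$.
- If $K\le N<\sqrt M$, then $\Lambda_K(M)/(\mu\sqrt M)=\sqrt{M/N}>M^{1/4}\ge\sqrt{m/M}$.
- If $N\ge\max(\sqrt M,K)$, then $\Lambda_K(1)/\mu=\sqrt{\min(N,m)}\ge\sqrt{m/M}$. □

For instance, take $K=M$ and $m=M^2$. Every flat output has error at least $\epsilon_1$, while deep boosting has error $\widetilde O(M^{\nu-1/2})$ on the same sample. With $K=1$, all flat outputs fail at $m=\lfloor M^{3/2}\rfloor$ on a target of depth at most $3\log_2M$. Part (a) shows that the exponent stays at $3/2$ until the depth is of order $\sqrt M$. The reason is that a shallow tree can be cut into smaller ones, which lets SRM recover half of the gap in the exponent.

## 5 Conclusion

We characterized the worst-case sample complexity of tree boosting for every non-decreasing size penalty. The square root, first suggested by an upper bound, turns out to be necessary, and its advantage over SRM is a factor $\max(\sqrt M,K)$, up to arbitrarily small powers.

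Our results concern exact minimizers and exact tree selection. The lower bounds use polynomially many features, and we made no attempt to optimize their error constants, which are very small. It remains open to find the exponents in fixed dimension or for greedily grown trees.

## A Proof of Theorem 1

We use Theorem 3 of Kuznetsov et al. [2014]. For a family $H$ of score functions, let $\Pi_1(H)=\{x\mapsto f(x,y):f\in H,\,y\in\mathcal Y\}$, and let $\mathfrak R_m$ denote Rademacher complexity. Then, with probability at least $1-\delta$, all $f\in H$ satisfy
$$R(f)\le\widehat R_{S,1}(f)+4c\,\mathfrak R_m(\Pi_1(H))+\sqrt{\log(1/\delta)/(2m)}.\tag{5}$$

*Proof.* Let $f^*$ witness $\mathcal D\in\mathcal P(M/4,K/2)$. Its trees of size greater than $M$ have total weight at most $1/2$. Delete them and double the other weights. The result has margin at least one and norm $\|\cdot\|_*$ at most $\sqrt M$.

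Let $h$ be a remaining tree, of size $s$, and let $n\le s$ attain the minimum defining $\Lambda_K(s)$. If $n=s$, which is always the case when $K=M$, keep $h$. Otherwise $K\le n<s$, and we cut $h$ as follows.

List its internal nodes in preorder and divide the list into intervals of length $\lceil n/2\rceil$, the last possibly shorter. There are at most $3s/n$ intervals. If a node outside an interval is an ancestor of a node inside, it is an ancestor of the first node of the interval. An interval and its ancestors therefore form a tree with at most $\lceil n/2\rceil+K/2-1\le n$ internal nodes. In this tree, keep the vectors of the leaves of $h$ whose parent lies in the interval, and give all other leaves the uniform vector. The sum of these trees differs from $h$ by a multiple of the uniform vector, so replacing $h$ by that sum changes no margin.

We obtain an ensemble $g$ with margin at least one and $\|g\|_\Lambda\le3\kappa\mu\sqrt M=1/(\lambda m)$. With $u=\log(cm)$, every solution $f$ satisfies
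$$F_{\lambda\Lambda}(f)\le F_{\lambda\Lambda}(ug)\le(4+u)/m.$$
Hence $\widehat R_{S,1}(f)\le(4+u)/m$. Since the trees of $f$ have size at most $m$, we also have $\|f\|_*\le\|f\|_\Lambda/\mu\le3(4+u)\kappa\sqrt M$. Apply (5) to the ensembles obeying this last bound, and use the following lemma. □

A *signed tree* is a tree whose leaves carry numbers in $[-1,1]$.

**Lemma 5.** *Let $G$ be the set of non-negative combinations $\sum_t\alpha_tg_t$ of signed trees with $\sum_t\alpha_t\sqrt{|g_t|}\le1$. Then $\mathfrak R_m(G)\le3\sqrt{\log(32d(m+1))/m}$.*

*Proof.* Fix $m$ points and let $\sigma_i$ be independent uniform signs. The supremum of $m^{-1/2}\sum_i\sigma_ig(x_i)$ over $G$ equals the supremum $X$ of $(m|g|)^{-1/2}\sum_i\sigma_ig(x_i)$ over trees with leaves $\pm1$. Those of size $n$ produce at most $4^n(d(m+1))^n2^{n+1}\le Q^n$ vectors, where $Q=16d(m+1)$. For $u\ge u_1=\sqrt{2\log(2Q)}$, Hoeffding's inequality gives
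$$\Pr[X>u]\le\sum_{n\ge1}(Qe^{-u^2/2})^n\le2Qe^{-u^2/2}.$$
Integrating, $\mathrm E[X]\le u_1+1/u_1\le2u_1$. □

## B The target ensemble

From now on, $m$ is large in terms of $c$, $J$ and $\nu$. For an ensemble $f$, write $\tilde f(x)=f(x,1)-f(x,2)$. Let $\tilde y=1$ for $y=1$ and $\tilde y=-1$ for $y=2$, so that $\tilde y\tilde f(x)\ge\rho_f(x,y)$.

We identify the leaf value $a$ of a signed tree with the vector $(\frac{1+a}2,\frac{1-a}2,0,\dots,0)$, and absorb the signs of coefficients into the trees. For ensembles of signed trees, $\tilde y\tilde f(x)=\rho_f(x,y)$.

For $s\in\Sigma$, $b\le m^2$ and $I\subseteq\{1,\dots,q\}$, let $g_{s,b,I}(x)=1$ if the selected cell has scale $s$ and the rows $i\in I$ of its $b$th block are all zero. Let it be $0$ otherwise. A tree computes this function by a balanced search on the cell number, with $L_s+1$ nodes, followed in each cell by a chain of at most $qw_s$ questions. Its size is at most $3qL_sw_s\le6qs\Gamma$, and its depth is at most $\lceil\log_2(m+2)\rceil+qw_s\le K^+$. Define
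$$\tilde f^*=\sum_{s\in\Sigma}\frac2{p_sm^2}\sum_{b\le m^2}\sum_I(-1)^{q-|I|}2^{|I|}g_{s,b,I}.$$
Since $\sum_I2^{|I|}=3^q$, we have $\|f^*\|_*^2\le24qJ^29^q\Gamma^3M\le M^+$.

Let $\chi(z)=(-1)^{z_1+\dots+z_q}=\prod_i(2\cdot1_{z_i=0}-1)$. For the selected scale, the sum over $I$ is the value of $\chi$ on the word spelled by block $b$. Thus $\rho_{f^*}$ is $2/p_s$ times an average of $m^2$ independent signs of mean $p_s$. By Hoeffding's inequality,
$$\Pr_{\mathcal D_0}[\rho_{f^*}<1]\le\max_se^{-m^2p_s^2/8}\le e^{-\sqrt m/32}.\tag{6}$$
Let $\mathcal D$ be $\mathcal D_0$ conditioned on $\rho_{f^*}\ge1$. Then $\mathcal D\in\mathcal P(M^+,K^+)$. We work with $\mathcal D_0$ until the end of Appendix F.

## C Memorization of the rare class

Call a sample point *rare* if its label is 2.

**Lemma 6.** *Fix $\zeta\in(0,1)$ and $\epsilon$ with $1/\epsilon$ an integer and $13\epsilon\log(e/\epsilon)\le\zeta$. Let $N_0=\lfloor\zeta m/\log m\rfloor$. With probability $1-o(1/m)$:*

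*(a) at most $2\epsilon m$ points are rare;*

*(b) some tree $h_0$ of depth at most $\log_2N_0$ has margin one on all of $S$;*

*(c) for each $n\le N_0$, some ensemble $g$ of trees of depth at most $\log_2(n+1)$, hence of size at most $n$, has margin at least one on all of $S$ and $\|g\|_1\le18\sqrt{N_0/n}$.*

*Proof.* Part (a) is a Chernoff bound. Condition on labels satisfying (a) and on the first noise feature, and sort the sample by that feature. A *run* is an interval in this order.

(b) Let $k=\lfloor\log m/\log(e/\epsilon)\rfloor$. Cut the sample greedily into runs with at most $k$ rare points and at most $k/\epsilon$ points. Every run but the last meets one of these limits, so there are at most $3\epsilon m/k+1\le N_0/4$ runs.

Consider a run with $a$ points, $b$ of them rare. Each of the other $m^4$ noise features ranks the rare points below the rest with probability $1/\binom ab\ge(e/\epsilon)^{-k}\ge1/m$. Except with probability $me^{-m^3}$, every run has such a feature. A balanced search for the run, followed by one question, gives $h_0$.

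(c) Let $D=\lfloor\log_2(n+1)\rfloor$, so that $2^{D-1}>n/4$. Cut the sample into at most $2^{D-1}$ runs, dividing the rare points as evenly as possible. In the same way, divide the rare points of each run into at most $\lfloor\log_2m\rfloor$ groups. Each group has size at most
$$1+\frac{8\epsilon m}{n\log m}\le\frac{2N_0}n.$$

Thresholding each of the other noise features at $1/2$ gives independent uniform signs. Call a feature *good* for a run if its signs have a non-negative sum on each group of that run. This has probability at least $1/m$, so a run has at least $m^2$ good features except with probability $e^{-\Omega(m^3)}$.

Fix a run and condition on which features are good for it. The good features remain independent, and their signs have mean zero at the points of the run that are not rare. Consider a rare point in a group of size $k'$, and let $X$ be a sum of $k'$ independent uniform signs. By symmetry and Khintchine's inequality $\mathrm E|X|\ge\sqrt{k'/2}$, the mean at that point is
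$$\frac{\mathrm E[X\mid X\ge0]}{k'}\ge\frac{\mathrm E|X|}{2k'}\ge\frac1{\sqrt{8k'}}\ge\gamma:=\frac14\sqrt{\frac n{N_0}}.$$

For $j\le m^2$, let $g_j$ be the signed tree of depth at most $D$ that finds the run and returns the sign of its $j$th good feature. By Hoeffding's inequality, $m^{-2}\sum_jg_j$ is at least $3\gamma/4$ at rare points and at most $\gamma/4$ at the others, except with probability $e^{-m^2\gamma^2/32}\le e^{-m/512}$ per point. Then
$$\tilde g=2-\frac4{\gamma m^2}\sum_jg_j$$
has margin at least one, and $\|g\|_1=2+4/\gamma\le18\sqrt{N_0/n}$. A union bound over $n$, the runs and the points completes the proof. □

## D Margins and cost of the returned ensembles

The next lemma is deterministic and covers all strengths of regularization.

**Lemma 7.** *Let $\eta\in(0,1/2)$ and $u_0=2\log(4c/\eta)\ge4$. Assume that $\epsilon$ is small enough in terms of $c$ and $\eta$, and that $S$ satisfies the conclusions of Lemma 6. Then, for every penalty and every nonempty solution $f$, the trees of $f$ have size at most $N_0$, and there is $\tau>0$ such that*
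$$\widehat R_{S,\tau}(f)\le\eta,\qquad\|f\|_*\le18u_0\tau\sqrt{N_0},\qquad\|f\|_\Lambda\le18u_0\tau\mu\sqrt m.\tag{7}$$
*The same holds for every nonempty flat output, with $\Lambda$ the corresponding flat penalty.*

*Proof.* Let $\mu_0=\min_{n\le N_0}\Lambda(n)/\sqrt n$ and $A=18\mu_0\sqrt{N_0}$. Lemma 6(c), applied at the minimizing $n$, gives an ensemble $g$ with margin at least one on $S$ and $\|g\|_\Lambda\le A$.

For every $n\le m$, we have $\Lambda(n)\sqrt{m/n}\ge\mu_0\sqrt{N_0}$. This is clear for $n\le N_0$, and otherwise it follows from $\Lambda(n)\ge\Lambda(N_0)$. Thus $A\le18\mu\sqrt m$. Moreover, $\|f\|_*\le\|f\|_\Lambda/\mu_0$ if the trees of $f$ have size at most $N_0$. It therefore suffices to prove this bound on the sizes and to find $\tau>0$ with
$$\widehat R_{S,\tau}(f)\le\eta\quad\text{and}\quad\|f\|_\Lambda\le u_0\tau A.\tag{8}$$
For $y\ne y_i$, write $f[i,y]=f(x_i,y_i)-f(x_i,y)$. Let $h_1$ be the constant tree predicting class 1.

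**Solutions.** Let $v_{i,y}=-\ell'(f[i,y])/m>0$, $Z=\sum v_{i,y}$, and $\langle h\rangle=\sum v_{i,y}h[i,y]$. Optimality of $f$ gives $\langle h\rangle\le\Lambda(|h|)$ for every tree, with equality for the trees of $f$. If a tree $h$ of $f$ had size greater than $N_0$, then
$$Z=\langle h_0\rangle\le\Lambda(|h_0|)\le\Lambda(|h|)=\langle h\rangle\le Z.$$
So $h$ would agree on the sample with the smaller tree $h_0$, which is excluded.

Let $u=\|f\|_\Lambda/A$. We distinguish three cases.

*Case 1: $u\ge u_0$.* Since $\|ug\|_\Lambda\le\|f\|_\Lambda$, optimality gives $\widehat L(f)\le\widehat L(ug)\le4ce^{-u}$. With $\tau=u/2$, we get $\widehat R_{S,\tau}(f)\le\widehat L(f)/\ell(\tau)\le4ce^{-u/2}\le\eta$, and (8) holds.

*Case 2: $u<u_0$ and $\widehat L(f)\le\eta$.* Then (8) holds with $\tau=1$.

*Case 3: $\widehat L(f)>\eta$.* Let $a=\log(16c/\eta)$. For small $\epsilon$,
$$\widehat L(ah_1)\le4ce^{-a}+2\epsilon c\,\ell(-a)\le\eta/2.$$
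Comparing $f$ with $ah_1$ gives $\Lambda(1)\ge\eta/(2a)$. Comparing it with the empty ensemble gives $\|f\|_\Lambda\le4c$. Hence $\|f\|_1\le8ac/\eta$, and all the numbers $mv_{i,y}$ lie in $[1/V,V]$ for some $V$ depending only on $c$ and $\eta$. For $\bar f=f/\|f\|_1$,
$$\langle\bar f\rangle=\frac{\|f\|_\Lambda}{\|f\|_1}\ge\Lambda(1)\ge\langle h_1\rangle\ge Z-4\epsilon cV.$$
That is, $\sum v_{i,y}(1-\bar f[i,y])\le4\epsilon cV$. All terms are non-negative, and each point with $\rho_{\bar f}\le1/2$ contributes at least $1/(2Vm)$. With $\tau=\|f\|_1/2$, it follows that $\widehat R_{S,\tau}(f)\le8\epsilon cV^2\le\eta$ for small $\epsilon$. Finally, $Z\le\langle g\rangle\le\|g\|_\Lambda\le A$, so $\|f\|_\Lambda=\langle f\rangle\le\|f\|_1Z\le2\tau A$.

**AdaBoost.MR.** Take $\beta=1$. At round $t$, the algorithm weights the pairs $(i,y)$ in proportion to $e^{-f_{t-1}[i,y]}$. The edge of a tree $h$ is the weighted mean of $h[i,y]$. A tree of largest edge $\gamma_t$ is added with weight $\alpha_t=\operatorname{artanh}\gamma_t$, except that it is returned alone if $\gamma_1=1$.

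If $\gamma_1=1$, the output is a smallest admissible tree with margin one on $S$. Its size is at most $N_0$, and (8) holds with $\tau=1/2$ because $A\ge18$.

Otherwise $N<N_0$ and all edges are less than one. Averaging over the trees of $g$ shows that $\gamma_t\ge1/A$. By convexity, round $t$ multiplies $\sum e^{-f[i,y]}$ by at most $\cosh\alpha_t-\gamma_t\sinh\alpha_t=1/\cosh\alpha_t$. So, with $U=\sum_t\log\cosh\alpha_t$,
$$\frac1m\sum_{i}\sum_{y\ne y_i}e^{-f[i,y]}\le ce^{-U}.$$
The tree $h_1$ shows that $\gamma_1\ge1-4\epsilon$, so $e^{-U}\le\sqrt{1-\gamma_1^2}\le\sqrt{8\epsilon}$. For $\tau=U/2$, we get $\widehat R_{S,\tau}(f)\le ce^{-U/2}\le c(8\epsilon)^{1/4}\le\eta$. Concavity of $\tanh$ on $[0,\infty)$ gives $\log\cosh\alpha\ge\frac12\alpha\tanh\alpha$. Hence $U\ge\|f\|_1/(2A)$, that is, $\|f\|_\Lambda\le4\tau A$.

**Depth limits.** Let $N=2^D-1$. The arguments above compare $f$ only with $h_1$, with the trees of $g$, and, when $N\ge N_0$, with $h_0$. By Lemma 6, all of these have depth at most $D$, so the arguments apply unchanged. □

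## E Approximation by polynomials of low degree

The degree of a function on $\{0,1\}^q$ is that of its multilinear representation.

**Lemma 8.** *Let $f$ be an ensemble of trees of size at most $m$ with $\|f\|_\Lambda<\infty$, and condition $\omega$ on its scale being $s$. There are polynomials $P_\omega$ of degree less than $r$ such that*
$$\mathrm E_\omega\Big[\max_z\big|\tilde f(x(\omega,z))-P_\omega(z)\big|\Big]\le\frac{\|f\|_1}m+p_s\log_2(m+1)\frac{\|f\|_\Lambda}{\Lambda_K(s)}.$$

*Proof.* For a tree $h$, let $h_\omega(z)=\tilde h(x(\omega,z))\in[-1,1]$. Let $P_\omega$ be the sum of those terms $\alpha_t(h_t)_\omega$ whose degree is less than $r$. The left-hand side is at most $\sum_t\alpha_t\Pr[\deg(h_t)_\omega\ge r]$. We bound this probability for a tree $h$ of size $n$.

*Small trees, $n<k_s$.* The degree can reach $r$ only if $r$ of the at most $n$ features of $h$ are marked. Any $r$ given features are all marked with probability at most $w_s^{-r}$. The probability is thus at most $(n/w_s)^r\le\Gamma^{-r}\le1/m$.

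*Large trees, $n\ge k_s$.* We bound the probability that $h_\omega$ is not constant in two ways. First, some feature of $h$ must be marked and lie in an active block. This has probability at most $np_s/(L_sw_s)\le p_sn/s$.

Second, condition on the cell, the marks and the noise features. Let $x^0$ be the input in which every block of the selected cell spells its filler. Its marked features are independent fair bits. Say that a path *reads* a marked feature if it asks a question separating the values 0 and 1 of that feature. A leaf whose path reads $j$ distinct marked features is reached by $x^0$ with probability $0$ or $2^{-j}$. The expected number of marked features read on $x^0$ therefore equals the entropy of its leaf, which is at most $\log_2(n+1)$.

The active blocks are chosen independently of $x^0$, so one of these features lies in an active block with probability at most $p_s\log_2(n+1)$. If none does, then $x(\omega,z)$ follows the path of $x^0$ for every $z$.

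Together, the two estimates bound the probability by $p_s\log_2(m+1)\min(1,n/s)$. By (2), $\min(1,n/s)\le\Lambda(n)/\Lambda_K(s)$. If $\Lambda_K(s)=\infty$, then $f$ has no large tree. □

**Lemma 9** (Aspnes et al. [1994]). *If $P$ has degree less than $r$, then $\chi(z)P(z)\le0$ for at least $0.45\cdot2^q$ words $z$.*

*Proof.* Let $j=\lfloor(q-r)/2\rfloor$. By the choice of $q$, the polynomials of degree at most $j$ form a space of dimension at least $0.45\cdot2^q$. If the claim failed, a nonzero polynomial $P'$ in this space would vanish wherever $\chi P\le0$. Then $\sum_z\chi(z)P(z)P'(z)^2>0$. This is impossible, since $PP'^2$ has degree less than $q$ and is thus orthogonal to $\chi$. □

## F Proof of Proposition 3

Set $\eta=1/(24J)$, $u_0=2\log(4c/\eta)$ and $\zeta=(\eta/(576u_0))^2$. Choose $\epsilon\le1/2$ as required by Lemmas 6 and 7. These constants depend only on $c$ and $J$.

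Let $\phi$ equal 1 on $(-\infty,1/2]$, equal 0 on $[1,\infty)$, and be linear in between. Consider the functions $(x,y)\mapsto\phi(\tilde yg(x))$ with $g\in18u_0\sqrt{N_0}\,G$. Since $d\le m^5$, Lemma 5 gives $\mathfrak R_m(G)\le8\sqrt{\log m/m}$. As $\phi$ is 2-Lipschitz, the contraction lemma shows that these functions have Rademacher complexity at most $288u_0\sqrt\zeta=\eta/2$.

For a $[0,1]$-valued family, with probability at least $1-\delta$, no mean exceeds the corresponding empirical mean by more than $2\mathfrak R_m+\sqrt{\log(1/\delta)/(2m)}$ [Mohri et al., 2012]. For our family and $\delta=m^{-2}$, this is at most $2\eta$. Assume that this event and that of Lemma 6 both hold. Neither depends on the penalty.

Let $\Lambda$ satisfy (3) at scale $s$, and let $f$ be a solution or a corresponding flat output. If $f$ is empty, then $R(f)=1$. Otherwise, take $\tau$ from Lemma 7. By (7), $\tilde f/\tau\in18u_0\sqrt{N_0}\,G$, so
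$$\Pr_{\mathcal D_0}[\tilde y\tilde f(x)\le\tau/2]\le\widehat R_{S,\tau}(f)+2\eta\le3\eta.$$
Define
$$\pi_1=\Pr_{\mathcal D_0}[\tilde f\le\tau/2\mid s,\,y=1],\qquad\pi_2=\Pr_{\mathcal D_0}[\tilde f>0\mid s,\,y=2].$$
Scale $s$ and label 1 occur together with probability at least $1/(2J)$. Hence $\pi_1\le6J\eta=1/4$.

Next, by (3), (7) and $\|f\|_1\le\|f\|_*$, the bound of Lemma 8 is at most
$$18u_0\tau\Big(\frac1{\sqrt m}+\frac{\log_2(m+1)}{\sqrt\Gamma}\Big)\le\frac\tau{500}.$$
By Markov's inequality, with probability at least $0.99$ over $\omega$ given $s$, we have $|\tilde f(x(\omega,z))-P_\omega(z)|\le\tau/5$ for all $z$.

For such $\omega$, the polynomial $P_\omega-\tau/4$ is positive at each even word where $\tilde f>\tau/2$, and negative at each odd word where $\tilde f\le0$. By Lemma 9, at least $0.45\cdot2^q$ words are of neither kind. Averaging over $\omega$ gives $(\pi_1+\pi_2)/2\ge0.99\cdot0.45$, and therefore $\pi_2>1/2$.

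Thus $f$ has error at least $\epsilon/(2J)$ under $\mathcal D_0$. By (6), passing from $\mathcal D_0$ to $\mathcal D$ changes this error by at most $e^{-\sqrt m/32}$, and the probability of any event about $S$ by at most $me^{-\sqrt m/32}$. Under $\mathcal D$, the error is therefore at least $\epsilon/(3J)$, on an event of probability at least $1-1/m$. □
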